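# Irregularities of Distribution Limit Single-Price Demand Response in Predictable Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much load must be deferred when one price per slot has to meet the quality-of-usage guarantees of $N$ users, in the model of Huang, Walrand and Ramchandran. We treat predictable systems: usage has no noise, market prices repeat daily, and the $T$ retail prices of a day can be chosen independently. Let $\epsilon\in[1/N,1/2]$ be the permitted welfare loss per user and slot, in normalized units. The best guarantee on the mean deficit per user is $\Theta(T+\sqrt T\log\frac1\epsilon)$. For the largest deficit it is $\Theta\big(T+\min\{\sqrt{T\log\frac1\epsilon\log N},\,T\log\frac1\epsilon\}\big)$. Thus the known $O(1/\epsilon)$ guarantee can be improved exponentially in these systems, and no further. For fixed $T$, exact optimality requires deficit $\Theta(\log N)$ in the worst case, while individual prices keep the deficits of the same hard instances below a constant. For uniformly strongly concave utilities, unrestricted $N$ and small $\epsilon$, the optimal largest deficit is $\Theta(T\sqrt{\log(1/\epsilon)})$. The lower bounds hold for all policies and need no randomness in the system.

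## I. Introduction

Dynamic pricing lets a utility company steer many loads with one broadcast signal. Its users need assurance that the energy they give up will be returned soon. Huang, Walrand and Ramchandran [1] formalize this with a quality-of-usage (QoU) constraint and a deficit queue for each user. In our units, they state that their algorithm WMA loses $\epsilon$ per user and slot with a mean deficit of $O(\gamma^2T/\epsilon)$, where $\gamma$ measures user heterogeneity. Their simulation also finds smaller deficits when users receive individual prices.

We ask how much deficit is caused by the single price itself. To isolate this effect, we remove the uncertainty in usage and in market prices. The company can then work out how often each price should be posted, and only the order remains to be chosen. However, each user needs the prices below its own valuation to be evenly spread in time, and no order achieves this for all users.

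Tradeoffs between optimality and backlog have been studied extensively. Berry and Gallager [2] prove an $\Omega(1/\sqrt\epsilon)$ bound for power control, and Neely [3] proves a logarithmic law for flow control. Huang and Neely [4] obtain polylogarithmic backlog for locally polyhedral duals, and Qu and Varma [5] treat queues with controlled arrivals. On the deterministic side, Yu and Neely [6] attain optimality with finite, instance-dependent queues in convex routing problems. In the chairman assignment problem [7], each action serves one party, and the deviation stays below one however many parties there are. These works leave our question open, because (a) their lower bounds rely on random arrivals or service, and (b) their deterministic upper bounds do not cover a single action that serves a growing, heterogeneous population.

Our tools come from the theory of irregularities of distribution. Schmidt [8] proved that every sequence in $[0,1]$ has discrepancy $\Omega(\log h)$ somewhere in its first $h$ terms. Halász [9] proved the $L^1$ bound $\Omega(\sqrt{\log h})$, which Graham [10] applied to Lipschitz test functions. Russo and Wei [11] recently used Schmidt's theorem for online vector reordering. For $T=1$, our discrepancy estimates are variants of these classical results. What we add is the reduction from welfare maximization and the sharp joint dependence on $T$, $N$ and $\epsilon$. For predictable systems, we obtain:

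- Matching bounds on the mean deficit and on the largest deficit, for all $T$, $N$ and $1/N\le\epsilon\le1/2$. The lower bounds need only linear utilities and $\gamma=2$.
- A deterministic pricing algorithm that attains these bounds for all continuous nondecreasing utilities, with no dependence on $\gamma$.
- A $\Theta(\log N)$ worst-case separation between common and individual prices at exact optimality, for fixed $T$ and linear costs.
- The sharp rate for the largest deficit when utilities are uniformly strongly concave, $N$ is unrestricted and $\epsilon$ is small.

For $\epsilon<1/N$, our bounds can differ by a factor of order $\sqrt T$. We do not close this gap.

Section II gives the model and Section III the algorithm. Section IV states the theorems and proves the main one. Section V concludes, and the remaining proofs are in the appendices.

## II. System Model

There are $N$ users. Day $k=0,1,\dots$ has slots $t=0,\dots,T-1$, and we write $\tau=kT+t$. Units are chosen so that individual loads and market prices lie in $[0,1]$. All implied constants are absolute unless stated otherwise.

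### A. Power procurement model

The company posts prices $p(k,t)\in[0,p_{\max}]$ a day ahead, and there is no constraint linking different slots. The day-ahead market price $\beta(t)$ and the expected real-time price $\bar\alpha(t)$ are the same every day. The renewable supply $X(t)$ is i.i.d. across days. With the best base-power purchase, the expected cost of an aggregate load $L$ is, as in [1],
$$c_t(L)=\inf_{B\ge0}\big\{\beta(t)B+\bar\alpha(t)\,\mathbb E[(L-B-X(t))^+]\big\}.$$
This function is nondecreasing and 1-Lipschitz.

### B. User demand model

User $n$ has a continuous nondecreasing utility $U_n(\cdot,t)$ on $[L_n^{\min}(t),L_n^{\max}]\subseteq[0,1]$. At price $p$ it consumes exactly $L_n(p,t)$, the smallest maximizer of $U_n(L,t)-pL$. Adding the optimality inequalities for two prices shows that $L_n(p,t)$ is nonincreasing in $p$.

Write $L_n(\tau)=L_n(p(k,t),t)$. The QoU constraint and the deficit queue are
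$$\liminf_{H\to\infty}\frac1{HT}\sum_{\tau<HT}\mathbb E L_n(\tau)\ge L_n^{\rm av},\qquad Q_n(\tau+1)=[Q_n(\tau)-L_n(\tau)]^++L_n^{\rm av},$$
with $Q_n(0)=0$ and $L_n^{\rm av}\in[0,1]$. Induction on $\tau$ gives
$$0\le Q_n(\tau)-\max_{0\le\tau'\le\tau}\sum_{\tau'\le j<\tau}\big(L_n^{\rm av}-L_n(j)\big)\le1.\tag{1}$$

### C. Utility company objective

A load vector $z$ in slot $t$ yields expected welfare $W_t(z)=\sum_nU_n(z_n,t)-c_t(\sum_nz_n)$. A policy is any random sequence of prices. Its welfare is the lower limit of its expected average daily welfare.

A policy is *feasible* if it meets every QoU constraint. We consider only instances that have a feasible policy, and we let $W^*$ be the supremum of welfare over such policies. A feasible policy is *$\epsilon$-optimal* if its welfare is at least $W^*-\epsilon NT$. Define
$$D_{\rm av}(N,T,\epsilon)=\sup_{\text{instances}}\ \inf_{\epsilon\text{-optimal policies}}\ \operatorname{ess\,sup}\ \sup_\tau\frac1N\sum_nQ_n(\tau).$$
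This is the form of guarantee stated in [1]. Define $D_{\max}$ in the same way, with $\max_nQ_n(\tau)$ in place of the mean.

## III. Algorithm Design

We first choose how often each price is used, and then choose the order.

### A. Optimal price frequencies

Let $Z_t\subseteq[0,1]^N$ be the closure of the set of load vectors attainable in slot $t$. Since demand is monotone, $Z_t$ is totally ordered coordinatewise.

**Lemma 1.** There are probability measures $\mu_t$ on $Z_t$, each with at most $N+2$ atoms, such that
$$\sum_t\int z_n\,d\mu_t\ge TL_n^{\rm av}\ \text{ for all }n,\qquad\sum_t\int W_t\,d\mu_t\ge W^*.$$
Moreover, for every integer $h\ge1$ there are *menus* $z_t^1\le\dots\le z_t^h$ in $Z_t$ whose uniform distributions satisfy the same inequalities, with $W^*-NT/h$ in place of $W^*$. ◇

*Proof.* See Appendix A. ∎

To realize a target $z\in Z_t$ on day $k$, post a price whose load vector is within $2^{-k-1}$ of $z$ in each coordinate. This preserves long-run averages and changes any user's load over any interval by at most $T$.

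An interval of slots consists of whole days and at most $2(T-1)$ other slots. Suppose that, over every run of whole days, the targets fall short of user $n$'s requirement by at most $A_n$. Then (1) gives
$$Q_n(\tau)\le3T+A_n\quad\text{for all }\tau.\tag{2}$$

### B. The halving approach

Let $h=2^J$. A *cycle* assigns each slot's menu items bijectively to days $0,\dots,h-1$. Let $z(k,t)$ be the assigned item and $\bar z_t$ the mean of the menu. Put
$$S(s)=\sum_{k<s}\sum_t\big(z(k,t)-\bar z_t\big)\in\mathbb R^N,\qquad\Phi(S)=\frac1N\sum_n\cosh(\lambda S_n).$$
The algorithm combines the dyadic splitting behind van der Corput's sequence with Spencer's hyperbolic cosine potential [12].

**Price Halving Algorithm (PHA)**, with parameters $\epsilon\in(0,1/2]$ and $\lambda>0$:

- *Menus.* Set $J=\lceil\log_2(1/\epsilon)\rceil$. Assign the menus of Lemma 1 to the block of days $[0,h)$.
- *Halving.* For $J$ rounds, split every block at its midpoint. In each slot, sort the block's items and pair the first with the second, the third with the fourth, and so on. Send one item of each pair to each half. Make these choices one at a time, each minimizing the expectation of $\Phi(S(\text{midpoint}))$ when the block's remaining choices are uniformly random.
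- *Operation.* Repeat the resulting cycle forever. ◇

**Lemma 2.** For all $n$ and $0\le s\le h$, PHA satisfies $|S_n(s)|\le TJ/2$ and $\Phi(S(s))\le e^{\lambda^2TJ/8}$. ◇

*Proof.* See Appendix B. ∎

## IV. Performance Analysis

Our main theorem shows that PHA, with $\lambda$ tuned to the criterion, is order-optimal.

**Theorem 1.** Let $T\ge1$, $N\ge2$, $1/N\le\epsilon\le1/2$ and $\ell=\ln(1/\epsilon)$. Then
$$D_{\rm av}=\Theta\big(T+\sqrt T\,\ell\big),\qquad D_{\max}=\Theta\Big(T+\min\big\{\sqrt{T\ell\ln N},\,T\ell\big\}\Big).\quad ◇$$

For a typical user, the irregularities of the $T$ slots partly cancel, which explains the factor $\sqrt T$. A larger population contains users for whom they cancel less, and the cancellation disappears once $\ln N$ reaches $T\ell$.

**Theorem 2.** For $N\ge2$ and $0\le\epsilon\le1/N$,
$$\Omega\big(T+\sqrt T\ln N\big)\le D_{\rm av}\le D_{\max}\le3T+T\lceil\log_2(N+2)\rceil.$$
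The lower bound holds even with linear costs $c_t$. With linear costs and individual prices, the individual-price optimum is attained with every deficit at most $5T$. ◇

Thus a common price can force even the average user to defer an amount that grows with the population.

Call an instance *smooth* if $p_{\max}\le1$ and every $U_n(L,t)+L^2/2$ is concave in $L$. All demand curves are then 1-Lipschitz. This weakens the obstruction but does not remove it.

**Theorem 3.** Let $D_{\max}^{\rm sm}$ be $D_{\max}$ restricted to smooth instances. There is an absolute $\epsilon_0>0$ such that, for all $T$ and $0<\epsilon\le\epsilon_0$,
$$\sup_ND_{\max}^{\rm sm}(N,T,\epsilon)=\Theta\big(T\sqrt{\ln(1/\epsilon)}\big).\quad ◇$$

We prove Theorem 1 here. Theorems 2 and 3 are proved in Appendices F and G.

### A. Upper bounds

PHA is $\epsilon$-optimal by Lemma 1. Let $M_n=\max_{s<h}|S_n(s)|$. Since $S(0)=S(h)=0$, inequality (2) holds with $A_n=2M_n$. Lemma 2 and Jensen's inequality give
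$$\exp\Big(\frac\lambda N\sum_nM_n\Big)\le2h\,e^{\lambda^2TJ/8},\qquad\exp\big(\lambda\max_nM_n\big)\le2N\,e^{\lambda^2TJ/8}.$$
We optimize $\lambda$ in each inequality, and use $\ln(2h)\le2J$ and $M_n\le TJ/2$. The result is
$$D_{\rm av}\le3T+2\sqrt T J,\qquad D_{\max}\le3T+\min\big\{\sqrt{2TJ\ln(2N)},\,TJ\big\}.$$

### B. Irregularity of price sequences

Fix $m\ge1$, and from now on let $h=4^m$. A *window* is an array $u_{k,t}\in[0,1]$ with $0\le k<h$ and $0\le t<T$. For $y\in(0,1]^T$, define
$$G(s,y)=\sum_{k<s}\sum_t\big(y_t-\mathbf 1[u_{k,t}<y_t]\big).$$
Below, $\operatorname{avg}_s$ and $\min_s$ range over $s=0,\dots,h-1$.

The next two lemmas hold for every window. The first says that a typical user meets a large deviation at some time. The second says that, at a typical time, a set of users of controlled size has a large deviation.

**Lemma 3.** $\displaystyle\int\big[\operatorname{avg}_sG(s,y)-\min_sG(s,y)\big]dy\ge m\sqrt T/68.$ ◇

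**Lemma 4.** For $0<\theta\le1$, there are probability densities $\rho_0,\dots,\rho_{h-1}$ on $(0,1]^T$ such that $\int\rho_s^2\le e^{\theta^2mT/2}$ and
$$\operatorname{avg}_s\int G(s,y)\big(\rho_s(y)-1\big)dy\ge\tfrac3{256}\,\theta mT.\quad ◇$$

One finite population exhibits both effects for all windows on a grid. Put
$$K=hT,\qquad\Gamma=\{1/K,2/K,\dots,1\},\qquad R=\min\{mT,\sqrt{mT\ln N}\}.$$

**Lemma 5.** Let $N\ge K^{14}$ and $N'\ge N/2$. There are $x^1,\dots,x^{N'}\in\Gamma^T$ such that every window with entries in $\Gamma\cup\{0\}$ satisfies
$$\frac1{N'}\sum_{n\le N'}\big[\operatorname{avg}_sG(s,x^n)-\min_sG(s,x^n)\big]\ge\frac{m\sqrt T}{68}-2,\tag{3}$$
$$\operatorname{avg}_s\Big[\max_{n\le N'}G(s,x^n)-K^{-T}\sum_{x\in\Gamma^T}G(s,x)\Big]\ge\frac{3R}{256}-2.\quad ◇\tag{4}$$

*Proofs.* See Appendices C, D and E. ∎

### C. Lower bounds

Let $N\ge K^{14}$. Take $p_{\max}=1/2$, $\beta=\bar\alpha=1$ and $X=0$, so that $c_t(L)=L$. A user of *type* $x\in\Gamma^T$ has load range $[1/2,1]$ and
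$$U(L,t)=\frac{x_tL}2,\qquad L^{\rm av}=\frac12+\frac1{2T}\sum_tx_t.$$
Any two loads are within a factor $\gamma=2$. The population has three parts:

- *Anchors.* For each $t$ and $\xi\in\Gamma$, one user with $x_t=\xi$ and all other coordinates equal to 1.
- *Flat users.* For each $\xi\in\Gamma$, $\lceil N/(4K)\rceil$ users of type $(\xi,\dots,\xi)$.
- *Test users.* The remaining $N'\ge N-KT-N/4-K\ge N/2$ users, with the types given by Lemma 5.

**Proposition 1.** On this instance, every $\epsilon$-optimal policy satisfies
$$\liminf_{H\to\infty}\frac1H\sum_{k<H}\mathbb E\Big[\frac1N\sum_nQ_n(kT)\Big]\ge\frac{m\sqrt T}{272}-\frac12-\epsilon hT,\tag{5}$$
$$\liminf_{H\to\infty}\frac1H\sum_{k<H}\mathbb E\big[\max_nQ_n(kT)\big]\ge\frac R{171}-1-4\epsilon hT.\quad ◇\tag{6}$$

These are bounds on time averages, so the large deficits are not confined to rare days.

*Proof.* Let $u(k,t)=\lfloor2Kp(k,t)\rfloor/K$. Type $x$ consumes $\frac12+\frac12\mathbf 1[u(k,t)<x_t]$. Let $G^a$ be the function $G$ of the window that starts on day $a$. By (1), a user $n$ of type $x^n$ has
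$$2Q_n((a+s)T)\ge G^a(s,x^n)-G^a(s',x^n)\qquad(0\le s'\le s).\tag{7}$$

Choose horizons $H$ along which the lower limit in question is attained. Pass to a subsequence on which all the limits
$$e_t(\xi)=\lim\frac1H\sum_{k<H}\Pr[u(k,t)<\xi]-\xi,\qquad\xi\in\Gamma,$$
exist. Put $e(x)=\sum_te_t(x_t)$. Then
$$\frac1H\sum_{a<H}\mathbb E\,G^a(s,x)\to-s\,e(x).\tag{8}$$

Feasibility gives $e(x^n)\ge0$ for every user. Since $e_t(1)\le0$ for all $t$, the anchors force $e_t(\xi)\ge0$ for all $t$ and $\xi$.

Drawing each $2p(k,t)$ uniformly from $\{0,1/K,\dots,1-1/K\}$ is feasible and makes every $e_t$ vanish. Let $W_0\le W^*$ be the welfare of that policy. The welfare of the given policy is at most its limit along our subsequence, which is
$$W_0-\frac12\sum_{n,t}\Big(1-\frac{x_t^n}2\Big)e_t(x_t^n)\le W_0-\frac14\sum_ne(x^n).$$
Let $\bar e=K^{-T}\sum_xe(x)=K^{-1}\sum_{t,\xi}e_t(\xi)$. The flat users contribute at least $N\bar e/4$ to $\sum_ne(x^n)$. Hence $\epsilon$-optimality implies
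$$\sum_ne(x^n)\le4\epsilon NT,\qquad\bar e\le16\epsilon T.\tag{9}$$

For (5), we may assume $m\sqrt T/68\ge2$. By (7),
$$2Q_n((a+h-1)T)\ge\big[\operatorname{avg}_sG^a(s,x^n)-\min_sG^a(s,x^n)\big]+\big[G^a(h-1,x^n)-\operatorname{avg}_sG^a(s,x^n)\big].$$
Sum over the test users. By (3), the first brackets total at least $\frac N2(m\sqrt T/68-2)$ on every sample path. By (8) and (9), the second brackets have limiting expected average at least $-2\epsilon hNT$. Dividing by $2N$ gives (5).

For (6), take $s'=0$ in (7) and apply (4):
$$2\operatorname{avg}_s\max_nQ_n((a+s)T)\ge\frac{3R}{256}-2+\operatorname{avg}_sK^{-T}\sum_xG^a(s,x).$$
By (8) and (9), the last term has limiting expected average at least $-8\epsilon hT$. ∎

*Proof of the lower bounds in Theorem 1.* We first show that $D_{\max}\ge D_{\rm av}\ge T/12$. Take $c_t(L)=L$ and identical users with load range $[1/2,1]$ and $L^{\rm av}=3/4$. Let their utility be $0$ in the first $\lfloor T/2\rfloor$ slots and $L$ in the others. Price zero is feasible. Under any policy, each queue reaches at least $\max\{3/4,\lfloor T/2\rfloor/4\}\ge T/12$.

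If $N<T^{28}$ or $\ell<39$, both expressions in Theorem 1 are $O(T)$, because $\ell\le\ln N$. The bound $T/12$ then suffices.

Otherwise take $m=\lfloor\ell/39\rfloor\ge\ell/78$. Then $h\le\epsilon^{-1/28}\le N^{1/28}$, so $K^{14}\le N$ and $\epsilon h\le1$. Proposition 1 gives
$$D_{\rm av}\ge m\sqrt T/272-2T,\qquad D_{\max}\ge R/171-5T.$$
Combining each with the bound $T/12$ completes the proof. ∎

## V. Conclusion

In predictable systems, the deficit guarantee of [1] can be improved from order $1/\epsilon$ to order $\log(1/\epsilon)$. For $\epsilon\ge1/N$ no further improvement is possible, and we have found the exact order in $T$ and $N$ as well. The limit comes from sharing one price sequence among users with different valuations. It remains open whether $O(T+\sqrt T\log N)$ can always be achieved at exact optimality.

## Appendix A – Proof of Lemma 1

The set $C_t=\operatorname{conv}\{(z,W_t(z)):z\in Z_t\}\subset\mathbb R^{N+1}$ is compact. Under any policy, the expected average of load and welfare in slot $t$ over $H$ days lies in $C_t$. For a feasible policy, every limit point in $\prod_tC_t$ satisfies the load inequalities.

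Maximize total welfare over the compact subset of $\prod_tC_t$ defined by these inequalities. The maximum is at least $W^*$. Carathéodory's theorem gives the measures $\mu_t$.

Since $Z_t$ is totally ordered, $\mu_t$ is the law of $q_t(v)$ for a nondecreasing map $q_t:(0,1]\to Z_t$ and a uniform $v$. Set $z_t^i=q_t(i/h)$. Rounding $v$ up to a multiple of $1/h$ decreases no load and no utility. The function $c_t(\sum_nq_{t,n}(v))$ is nondecreasing in $v$ and varies by at most $N$. Its right Riemann sum therefore exceeds its integral by at most $N/h$. ∎

## Appendix B – Proof of Lemma 2

We show by induction that, after round $j$, every block endpoint $s$ satisfies $|S_n(s)|\le Tj/2$ and $\Phi(S(s))\le e^{\lambda^2Tj/8}$. This holds for $j=0$, and later rounds do not change $S$ at existing endpoints.

Consider a block $[a,b)$. Let $d_{t,i}\ge0$ be the difference of the $i$th pair in slot $t$. Let $\sigma_{t,i}=1$ if the larger item goes to the first half, and $\sigma_{t,i}=-1$ otherwise. Then
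$$S\Big(\frac{a+b}2\Big)=\bar S+\frac12\sum_{t,i}\sigma_{t,i}d_{t,i},\qquad\bar S=\frac{S(a)+S(b)}2.$$
The pairs are consecutive in a chain, so $\sum_id_{t,i,n}\le1$ for each $t$ and $n$. This gives the first bound.

It also gives $\sum_{t,i}d_{t,i,n}^2\le T$. For uniformly random signs, the expected potential at the midpoint is therefore
$$\frac1N\sum_n\cosh(\lambda\bar S_n)\prod_{t,i}\cosh\frac{\lambda d_{t,i,n}}2\le e^{\lambda^2T/8}\,\frac{\Phi(S(a))+\Phi(S(b))}2,$$
by $\cosh v\le e^{v^2/2}$ and the convexity of $\Phi$. No choice made by PHA increases the conditional expectation. ∎

## Appendix C – Proof of Lemma 3

We extend to $T$ variables the method of Liardet [13] and of Tijdeman and Wagner [14]; see also Larcher [15].

Split $\{0,\dots,h-1\}$ recursively into quarters. For a block $I=\{a,\dots,a+4q-1\}$ with consecutive quarters $I_1,\dots,I_4$, put $V_I(y)=\min_{s\in I}G(s,y)$ and $\Delta_I=V_{I_4}-V_{I_1}$. Then
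$$V_I\le\tfrac14\sum_jV_{I_j}-\tfrac14|\Delta_I|.$$
Iterating over the $m$ levels, it suffices to show that $\int|\Delta_I|\ge\sqrt T/17$ for each such block.

In coordinate $t$, the points $u_{a,t},\dots,u_{a+4q-2,t}$ cut $(0,1]$ into at most $4q$ intervals. Call a product of such intervals a *cell*. On a cell, for $s\in I$,
$$G(s,y)-G(a,y)=(s-a)\sum_ty_t-b_s$$
with constants $b_s$. The term $G(a,y)$ cancels in $\Delta_I$. Thus, on each cell, $\Delta_I$ is a continuous piecewise linear function of $\sum_ty_t$, with slope at least $3q-(q-1)\ge2q$.

Draw $y$ uniformly, and then draw $y'$ uniformly from the cell of $y$. Both are uniform on the cube. With $\zeta_t=y_t-y_t'$,
$$2\int|\Delta_I|\ge\mathbb E|\Delta_I(y)-\Delta_I(y')|\ge2q\,\mathbb E\Big|\sum_t\zeta_t\Big|.$$
The $\zeta_t$ are independent and symmetric. If the intervals in coordinate $t$ have lengths $l_i$, then $\mathbb E|\zeta_t|=\sum_il_i^2/3\ge1/(12q)$.

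Khintchine's inequality [16] states that $\mathbb E|\sum_t\sigma_ta_t|\ge\|a\|_2/\sqrt2$ for independent uniform signs $\sigma_t$. Conditioning on the $|\zeta_t|$ and using $\|a\|_2\ge\|a\|_1/\sqrt T$, we obtain
$$\int|\Delta_I|\ge q\cdot\frac1{\sqrt{2T}}\cdot\frac T{12q}\ge\frac{\sqrt T}{17}.\qquad∎$$

## Appendix D – Proof of Lemma 4

Since $G$ is a sum over slots, taking product densities reduces the claim to $T=1$. The construction is a recursive analogue of the Riesz products of Halász [9].

Split $(0,1]$ recursively into quarters, so that level $i$ consists of half-open intervals of length $4^{-i}$. For each interval $I$ of level $1,\dots,m+1$, define a finite family $\mathcal M_I$ of probability measures on $I$. At level $m+1$, it contains only the uniform measure. At levels $1,\dots,m$, it contains all the mixtures
$$\tfrac{1-\sigma\theta}4\nu_1+\tfrac14\nu_2+\tfrac14\nu_3+\tfrac{1+\sigma\theta}4\nu_4,\qquad\sigma=\pm1,\quad\nu_j\in\mathcal M_{I_j},$$
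where $I_1,\dots,I_4$ are the quarters of $I$ from left to right. Each mixing step multiplies the second moment of the density, relative to the uniform measure, by $1+\theta^2/2$.

Let $V_I(s)=\max_{\nu\in\mathcal M_I}\int G(s,\cdot)\,d\nu$ and $\Delta_I=V_{I_4}-V_{I_1}$. Then
$$V_I=\tfrac14\sum_jV_{I_j}+\tfrac\theta4|\Delta_I|.$$
Let $\rho_s$ be the density of the equal mixture of maximizers for the four intervals of level 1. We have $\int\rho_s^2=(1+\theta^2/2)^m\le e^{\theta^2m/2}$, and
$$\int G(s,y)(\rho_s(y)-1)\,dy=\frac\theta4\sum_{i=1}^m4^{-i}\sum_{I\text{ of level }i}|\Delta_I(s)|.\tag{10}$$

If $u_s\notin I$, then on $I$ the increment $G(s+1,y)-G(s,y)$ equals $y-b$ for a constant $b$. So $V_{I_4}$ changes by at least $\inf I_4-b$, and $V_{I_1}$ changes by at most $\sup I_1-b$. Hence $\Delta_I(s+1)-\Delta_I(s)\ge|I|/2$.

Fix a level $i\le m$ and let $q=4^{i-1}$. Since $2q$ divides $h$, the times $0,\dots,h-1$ can be partitioned into pairs $(s,s+q)$. For each pair, the points $u_s,\dots,u_{s+q-1}$ miss at least three quarters of the $4q$ intervals of level $i$. Every missed interval satisfies
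$$|\Delta_I(s)|+|\Delta_I(s+q)|\ge q|I|/2=1/8.$$
The average of $|\Delta_I(s)|$ over $s$ and over the intervals of level $i$ is thus at least $3/64$. Substituting in (10) proves the lemma. ∎

## Appendix E – Proof of Lemma 5

Draw $y^1,\dots,y^{N'}$ independently and uniformly, and round each coordinate up to $\Gamma$ to obtain $x^n$. For a grid window, rounding changes no indicator. Hence, whenever $x$ is the rounding of $y$,
$$0\le G(s,x)-G(s,y)\le hT/K=1.\tag{11}$$
Since $K\ge4$, the number of pairs (grid window, $s$) is $h(K+1)^K\le e^{K^2}$.

The integrand in Lemma 3 lies in $[0,K]$. By Hoeffding's inequality, its sample mean falls more than 1 below its integral with probability at most $e^{-2N'/K^2}\le e^{-K^{12}}$. Outside this event, (11) gives (3).

For (4), apply Lemma 4 with $\theta=R/(mT)$, so that $\int\rho_s^2\le\sqrt N$. Let $b=\int G(s,y)\rho_s(y)\,dy$ and $Y=\{y:G(s,y)\ge b-1\}$. Since $|G|\le K$,
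$$b\le b-1+(2K+1)\int_Y\rho_s,$$
so $\int_Y\rho_s\ge1/(3K)$. By the Cauchy–Schwarz inequality, $Y$ has volume at least $1/(9K^2\sqrt N)$. The sample therefore misses $Y$ with probability at most $e^{-\sqrt N/(18K^2)}\le e^{-3K^2}$. If it meets $Y$ for every $s$, then Lemma 4 and (11) give (4).

The total failure probability is at most $e^{K^2}(e^{-K^{12}}+e^{-3K^2})<1$. ∎

## Appendix F – Proof of Theorem 2

The lower bound follows from Theorem 1 at $\epsilon=1/N$, whose hard instances have linear costs.

For the upper bound, place the atoms of $\mu_t$ in increasing order at the leaves of a binary tree of depth at most $d=\lceil\log_2(N+2)\rceil$. Let $\pi_v$ be the fraction of node $v$'s mass that lies under its left child. Each day, choose the target by walking down from the root. Node $v$ sends $\lfloor\pi_vj\rfloor$ of its first $j$ visits to the left, for every $j$.

Fix a user $n$. Let $f_v$ be its conditional mean load under node $v$, and let $j_v$ be the number of visits to $v$ in the first $s$ days. Telescoping over the internal nodes gives
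$$\sum_{k<s}z_n(k,t)-sf_{\rm root}=\sum_v\big(\pi_vj_v-\lfloor\pi_vj_v\rfloor\big)\big(f_{{\rm right}(v)}-f_{{\rm left}(v)}\big).$$
By monotonicity, the last factors are nonnegative and sum to at most 1 at each depth. The right side therefore lies in $[0,d]$, and (2) holds with $A_n=Td$. The leaf frequencies converge to $\mu_t$, so the policy is feasible and attains $W^*$.

With linear costs and individual prices, welfare and constraints separate over users. The argument of Appendix A bounds every limit point of a user's average welfare by its one-user optimum. The construction above with $N=1$ attains each of these optima with deficit at most $5T$. ∎

## Appendix G – Proof of Theorem 3

*Upper bound.* Let $J=\lceil\log_2(1/\epsilon)\rceil$ and $h=2^J$. Demand is continuous, so every menu item is attained by some price. For a cycle of these prices, a slot $t$ and $r\in[0,p_{\max}]$, put
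$$F_t(s,r)=\#\{k<s:p(k,t)<r\}-\tfrac sh\,\#\{k<h:p(k,t)<r\}.$$
Run the halving procedure in each slot separately, sorting by price and using the potential $\int F_t(s,r)^2dr$. The pair differences are now indicators of disjoint intervals. As in Appendix B, each round raises the largest potential by at most $1/4$. Hence $\|F_t(s,\cdot)\|_2\le\sqrt J/2$.

Each demand curve has the form $L_n(p_{\max},t)+\int g(r)\mathbf 1[p<r]\,dr$ with $0\le g\le1$. Therefore $|S_n(s)|\le T\sqrt J/2$, and (2) gives $Q_n\le3T+T\sqrt J$.

*Lower bound.* We use Halász's theorem [9]: there is an absolute $c_0>0$ such that any $h$ points $P_k\in[0,1]^2$ satisfy
$$\int_0^1\!\!\int_0^1\big|\#\{k:P_k\in[0,v)\times[0,y)\}-hvy\big|\,dv\,dy\ge c_0\sqrt{\ln h}.$$
Let $h=\lfloor1/\epsilon\rfloor$. For a window of $h$ days, let $G_t(s,y)=\sum_{k<s}(y-\mathbf 1[u_{k,t}<y])$. Applying the theorem to $P_k=(k/h,u_{k,t})$ gives
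$$\frac1h\sum_{s=1}^h\|G_t(s,\cdot)\|_1\ge c_0\sqrt{\ln h}-1.\tag{12}$$

Take $p_{\max}=1/2$ and $c_t(L)=L$, and write $u=2p$. Divide $(0,1]$ into $h$ equal cells. Include one user for each of the $2^{hT}$ tuples of functions $g_t:(0,1]\to\{0,1\}$ that are constant on cells.

Extend $g_t$ by 1 on $(1,\infty)$, and let $C_t(u)=\frac12\int_0^ug_t$. The user has load range $[1/2,1]$ and marginal utility $\frac12\sup\{u\ge0:C_t(u)\le1-L\}$ at load $L$. This is nonnegative and decreases at rate at least 1, so the instance is smooth. The user's demand is $1-C_t(u)$.

Let $L^{\rm av}$ be the user's mean load per slot when $u$ is uniform on $[0,1]$. The uniform policy is then feasible. The user's shortfall over the first $s$ days of a window is $\frac12\sum_t\int_0^1g_t(y)G_t(s,y)\,dy$.

Take an $\epsilon$-optimal policy, and horizons along which the average law of $u(k,t)$ converges weakly for each $t$. Under the limit law, put $e_t(y)=\Pr[u<y]-y$. The users with exactly one nonzero cell force $e_t$ to have a nonnegative integral over each cell.

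A user's welfare in slot $t$ has derivative $(1-u/2)g_t(u)/2$ in $u$, and $g_t$ has population mean $1/2$. Comparison with the uniform policy therefore gives
$$\epsilon T\ge\frac14\sum_t\int_0^1\Big(1-\frac y2\Big)e_t(y)\,dy\ge\frac18\sum_t\Big(\int_0^1e_t-\frac1h\Big).$$
The second inequality replaces $1-y/2$ by its minimum on each cell and uses $|e_t|\le1$. Thus $0\le h\sum_t\int e_t\le9T$.

For $s\le h$, the function $G_t(s,\cdot)$ has total variation at most $2h$. The absolute values of its cell integrals therefore sum to at least $\|G_t(s,\cdot)\|_1-2$. For the window starting on day $a$, consider the user who selects exactly the cells with positive integral. By (1),
$$\max_nQ_n((a+s)T)\ge\frac14\sum_t\Big(\|G_t(s,\cdot)\|_1-2+\int_0^1G_t(s,y)\,dy\Big).$$
Take expectations and average over $s=1,\dots,h$ and over $a$. As in (8), the last integrals together contribute at least $-9T$ to the sum in the limit. By (12), any almost-sure bound on the largest deficit is at least $\frac T4(c_0\sqrt{\ln h}-12)$. This is $\Omega(T\sqrt{\ln(1/\epsilon)})$ once $\epsilon$ is below an absolute constant. ∎
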